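# Lower Bounds for the Connection Strengths of Boltzmann Machines without Inhibition, and the Power of One Inhibitory Connection

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta and Maass simulate circuits by Boltzmann machines whose connection strengths grow exponentially with the depth. For circuits of AND and OR gates their machines have no inhibitory connections. We show that without inhibition this growth cannot be avoided. For large $s$ and $2\le d\le s^{1/10}$, there is an AND/OR circuit of size at most $s$ and depth at most $d$ such that every machine without inhibition for the same function has input connections of total strength $s^{\Omega(d)}$ times its margin. This matches their construction up to the constant in the exponent. The bound holds at every temperature and for any number of hidden units.

In contrast, at temperature 0 a single inhibitory connection suffices to compute every Boolean function of $n$ variables with margin 1 and total strength $O(n^3)$, if doubly exponentially many hidden units with real strengths are allowed. For reachability in layered graphs, one inhibitory connection lowers the required strength from $n^{\Omega(\log n)}$ to $O(n^3)$, with integer strengths and $O(n^2)$ units.

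## 1 INTRODUCTION

A Boltzmann machine $B$ (see [AK]) has a finite set $\mathcal U$ of units, a real bias $b_u$ for each unit, and a real connection strength $S_{uv}=S_{vu}$ for each pair of distinct units. We identify a configuration with the set $K$ of units that are on. Its consensus is
$$C(K)=\sum_{u\in K}b_u+\sum_{\{u,v\}\subseteq K}S_{uv}.$$
A connection is *inhibitory* if $S_{uv}<0$. The machine is *excitatory* if it has no such connection. Its biases may have either sign.

Let $W=\{1,\dots,n,o\}$ consist of $n$ input units and one output unit $o$. These units are *visible*, and the others are *hidden*. For $X\subseteq W$ and a temperature $c>0$ put
$$\Phi_0(X)=\max_{K\cap W=X}C(K),\qquad \Phi_c(X)=c\ln\sum_{K\cap W=X}e^{C(K)/c}.$$
We identify $x\in\{0,1\}^n$ with a set of input units and call $\lambda_c(x)=\Phi_c(x\cup\{o\})-\Phi_c(x)$ the *response* to $x$. The machine *computes $f$ with margin $\gamma>0$ at temperature $c\ge0$* if $\lambda_c(x)\ge\gamma$ whenever $f(x)=1$, and $\lambda_c(x)\le-\gamma$ whenever $f(x)=0$.

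At temperature 0, a positive margin means that the output is correct in every global maximum of the clamped machine. This is the notion of computation in [GM]. If the strengths and biases are integers, the margin is then at least 1. At temperature $c>0$, margin $c\ln 2$ means that the output is correct with probability at least $2/3$ in equilibrium.

The *input strength* of $B$ is $I(B)=\sum_{i\le n}\sum_{u\ne i}|S_{iu}|$. Its *total strength* is the sum of the absolute values of all strengths and biases.

Gupta and Maass [GM] turn any threshold circuit $T$ into a machine $B(T)$ on the same graph. Each gate has to overrule the feedback from its successors, so the strengths are multiplied at every level. They note that the strengths stay polynomial for $TC^0$, where the depth is constant. Their construction preserves the signs of the weights, so a circuit of AND and OR gates yields an excitatory machine.

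We ask whether the growth is a defect of this construction or a price that every excitatory machine has to pay. If inhibition may be used freely, polynomial strengths suffice at the global maximum, since one can add a quadratic penalty for each AND or OR gate (see [CBB]). Hopfield nets with small weights and inhibition also simulate circuits from a prescribed initial state [O].

For excitatory machines it is known that not every supermodular function has the form $\Phi_0$ [ZCJ], and there is an analogous result at positive temperature [Mc]. These results give no bound on the strengths needed for a monotone Boolean function, which some excitatory machine always computes. We know of no earlier superpolynomial bound of this kind that allows arbitrarily many hidden units.

In Section 2 we prove that the input strength of an excitatory machine, divided by its margin, is bounded below by Razborov's rank measure [R] of the function it computes. Section 3 applies this to monotone circuits. In Section 4 we show that at temperature 0 the bound fails completely once one connection may be inhibitory. Section 5 gives concrete functions. One of them shows that, for every fixed even depth, the construction of [GM] can be optimal among excitatory machines up to a constant factor in input strength. The proofs combine tools from matroid theory, secret sharing and circuit complexity, which we credit where they are used.

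## 2 A RANK INEQUALITY FOR EXCITATORY BOLTZMANN MACHINES

Let $A$ be a matrix whose rows are labeled by inputs $x^j\in\{0,1\}^n$ and whose columns are labeled by inputs $y^l\in\{0,1\}^n$. We write $A_i$ for the submatrix formed by the rows with $x^j_i=1$ and the columns with $y^l_i=0$. An empty matrix has rank 0.

Fix a temperature $c\ge0$, write $\Phi=\Phi_c$ and $\lambda=\lambda_c$, and put
$$\Delta_i=\Phi(W)-\Phi(W\setminus\{i\})-\Phi(\{i\})+\Phi(\emptyset).$$

**Theorem 2.1** *Let $B$ be excitatory, and let $A$ be a nonsingular $r\times r$ matrix over any field, labeled as above. Then at every temperature $c\ge 0$*
$$\sum_{j=1}^r\lambda(x^j)-\sum_{l=1}^r\lambda(y^l)\;\le\;\sum_{i=1}^n\Delta_i\cdot\operatorname{rank}A_i .$$

The inequality involves only the visible units. We may therefore enlarge the hidden part of the machine at no cost, and the first lemma does this in order to remove the temperature. It is the alternating expectation and maximization formula of Hazan and Jaakkola [HJ], applied to excitatory machines.

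**Lemma 2.2** *If $B$ is excitatory and $c>0$, then $\Phi_c$ is a limit of functions $\Phi_0$ of excitatory machines with the same visible units.*

**Proof:** For a finite set $Z$, let $\mathcal K(Z)$ be the closure of the set of functions $\Phi_0$ of excitatory machines with visible set $Z$. It is a closed convex cone, because machines can be scaled and can be glued along $Z$.

Let $u\notin Z$, $\Psi\in\mathcal K(Z\cup\{u\})$ and $\xi\in\mathbf R$. Then the function
$$\Psi_\xi(X)=\max\{\Psi(X),\ \Psi(X\cup\{u\})+\xi\}$$
lies in $\mathcal K(Z)$. To see this, add $\xi$ to the bias of $u$, declare $u$ hidden, and pass to the limit.

Now let $\xi$ be random with $\Pr[\xi\le t]=1/(1+e^{-t/c})$. Then $\mathbf E\max\{0,t+\xi\}=c\ln(1+e^{t/c})$, since both sides have the same derivative in $t$ and vanish at $-\infty$. Hence
$$c\ln\big(e^{\Psi(X)/c}+e^{\Psi(X\cup\{u\})/c}\big)=\mathbf E\,\Psi_\xi(X),$$
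and this function lies in the closed convex set $\mathcal K(Z)$. Start from $C\in\mathcal K(\mathcal U)$ and sum out the hidden units one at a time. This gives $\Phi_c\in\mathcal K(W)$. $\square$

The second lemma is a form of the classical linear representation of minimum cuts (see [KW] for its use in compressing graphs). For subspaces $V_u$ and numbers $\alpha_u$ we write $V_X=\sum_{u\in X}V_u$ and $\alpha(X)=\sum_{u\in X}\alpha_u$.

**Lemma 2.3** *Let $B$ be excitatory with integer strengths and biases, and let $F$ be a field. There are integers $\alpha_u$ and subspaces $V_u$ $(u\in W)$ of a finite-dimensional space over an extension of $F$ such that*
$$\dim V_X=\alpha(X)-\Phi_0(X)+\Phi_0(\emptyset)\qquad\text{for all }X\subseteq W.$$

**Proof:** Form a set $E$ as follows. For each pair $\{u,v\}$ take $S_{uv}$ elements that belong to both $u$ and $v$. For each unit $u$ take $|b_u|$ further elements that belong to $u$ alone. Let $N(K)$ be the set of elements that belong to some unit of $K$, and put $\alpha_u=b_u+|N(\{u\})|\ge0$. An element is counted twice in $\sum_{u\in K}|N(\{u\})|$ exactly when it has two owners in $K$. Thus
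$$C(K)=\alpha(K)-|N(K)|.$$

Let $H$ be the set of hidden units. Let $M$ be a matrix with column set $E$ and with $\alpha_u$ rows for each $u\in H$. A row of $u$ has a new indeterminate in each column of $N(\{u\})$ and zeros elsewhere. Let $F'$ be the field obtained by adjoining these indeterminates to $F$. For $u\in W$, let $V_u$ be the image of the coordinate subspace on $N(\{u\})$ in the quotient of $(F')^E$ by the row space of $M$. If $M_X$ denotes $M$ without the columns $N(X)$, then
$$\dim V_X=|N(X)|+\operatorname{rank}M_X-\operatorname{rank}M .$$

The rank of a matrix whose nonzero entries are distinct indeterminates is the size of a maximum matching between rows and columns along these entries. By the deficiency form of Hall's theorem, this is the number of rows minus the largest amount by which a set of rows outnumbers the columns it meets (see [LP] for both facts). All rows of one unit meet the same columns, so
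$$\operatorname{rank}M_X=\alpha(H)-\max_{K\subseteq H}\big(\alpha(K)-|N(K)\setminus N(X)|\big).$$
Therefore $|N(X)|+\operatorname{rank}M_X=\alpha(H)+\alpha(X)-\Phi_0(X)$. Subtracting the case $X=\emptyset$ proves the lemma. $\square$

The remaining step is related to the rank method for multi-linear secret sharing [BBPT], and to the theorem of Jafari and Khazaei that partial and perfect linear schemes have the same information ratio [JK]. We give a direct argument.

**Proof of Theorem 2.1:**

Both sides are linear in $\Phi$, so by Lemma 2.2 we may assume $c=0$. By continuity and scaling we may assume that all strengths and biases are integers. Take the subspaces of Lemma 2.3. Extending the field does not change the ranks of $A$ and the $A_i$.

Put $Y_i=V_i\cap V_{W\setminus\{i\}}$. The formula $\dim(P\cap Q)=\dim P+\dim Q-\dim(P+Q)$ gives
$$\dim(V_o\cap V_x)=\lambda(x)-\lambda(\emptyset),\qquad \dim Y_i=\Delta_i .$$
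Consider the linear map
$$\psi:\ \bigoplus_{j=1}^r(V_o\cap V_{x^j})\longrightarrow\bigoplus_{l=1}^r V_W/V_{y^l},\qquad \psi(z)_l=\sum_jA_{jl}z_j+V_{y^l}.$$

Since $A$ is nonsingular, the map $z\mapsto(\sum_jA_{jl}z_j)_l$ is injective. It sends the kernel of $\psi$ into $\bigoplus_l(V_o\cap V_{y^l})$. Hence
$$\dim\operatorname{im}\psi\ \ge\ \sum_j\lambda(x^j)-\sum_l\lambda(y^l).$$

For the upper bound, write each $z_j$ as $\sum_{i:\,x^j_i=1}v_{ij}$ with $v_{ij}\in V_i$. Since $z_j\in V_o$, each $v_{ij}$ also lies in $V_{W\setminus\{i\}}$, and thus in $Y_i$. If $y^l_i=1$, then $v_{ij}$ vanishes modulo $V_{y^l}$. Consequently
$$\psi(z)_l=\sum_{i:\,y^l_i=0}\ \ \sum_{j:\,x^j_i=1}A_{jl}v_{ij}+V_{y^l}.$$
For fixed $i$, the inner sums arise by applying the transpose of $A_i$ to a tuple of vectors from $Y_i$. As a tuple indexed by $l$, they therefore lie in a fixed space of dimension $\Delta_i\operatorname{rank}A_i$. So $\operatorname{im}\psi$ lies in a sum of linear images of these $n$ spaces, and $\dim\operatorname{im}\psi\le\sum_i\Delta_i\operatorname{rank}A_i$. $\square$

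**Corollary 2.4** *Let $B$ be excitatory and compute $f$ with margin $\gamma$ at some temperature $c\ge0$. Let $A$ be any matrix over a field, with rows labeled by elements of $f^{-1}(1)$ and columns labeled by elements of $f^{-1}(0)$. Then*
$$I(B)\cdot\max_i\operatorname{rank}A_i\ \ge\ 2\gamma\operatorname{rank}A .$$

**Proof:** Switching on input $i$ changes the consensus of any configuration by an amount between $b_i$ and $b_i+\sum_{u\ne i}S_{iu}$. The same then holds for $\Phi$, so $\Delta_i\le\sum_{u\ne i}S_{iu}$. Apply Theorem 2.1 to a largest nonsingular submatrix of $A$. $\square$

**Remarks:**

1. The largest possible ratio $\operatorname{rank}A/\max_i\operatorname{rank}A_i$ is the rank measure of $f$ [R]. Every lower bound for this measure is thus a lower bound for connection strengths.

2. Supermodularity of $\Phi$ alone cannot give a superquadratic bound. For every monotone $f$, the function $o\cdot(2f(x)-1)+2\sum_{i<j}x_ix_j$ is supermodular, has margin 1, and has $\Delta_i\le2n$.

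3. The corollary also applies to the dynamics studied in [GM], where a state change is accepted with probability $1/(1+e^{-\Delta C/c})$. Suppose that for each input the output is correct with probability at least $2/3$ at all sufficiently late steps.

   If one uniformly random non-input unit is considered per step, the chain converges to equilibrium. So the margin is at least $c\ln2$.

   For unlimited parallelism, form a second machine with two copies $u',u''$ of each non-input unit $u$. Both copies keep the bias and the input connections of $u$, and $u'$ is joined to $v''$ with strength $S_{uv}$ for $u\ne v$. In its equilibrium, the law of either copy given the other is one parallel step of $B$. The law of one copy is therefore the limit distribution of the parallel chain. The new machine is excitatory, has margin $c\ln2$, and has input strength at most $2I(B)$. Hence the corollary holds for $B$ with $\gamma=(c\ln2)/2$.

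## 3 THE STRENGTHS NEEDED FOR MONOTONE CIRCUITS

We first record what the construction of [GM] gives. Let $T$ be a circuit of AND and OR gates of arbitrary fan-in, with $s$ nodes and depth $d$, in which every node has a path to the output. Let $L(T)\le s^d$ be the number of paths from an input to the output.

In $B(T)$, each edge into a gate $g$ has strength $2w_g+2$, where $w_g$ is the sum of the strengths of the edges out of $g$. Thus $w_{g'}+2\le\sum_g2(w_g+2)$ for every node $g'$ other than the output, where $g$ ranges over the successors of $g'$. Induction from the output yields
$$I(B(T))\le2^{d+1}L(T)\le2(2s)^d. \tag{1}$$
The machine $B(T)$ is excitatory, and it has margin 1 at temperature 0.

For the lower bound we use a variant of the generation function of [RM]. Let $G$ be an acyclic directed graph with nodes $1,\dots,\nu$ and one further node $\omega$ that has no successors. Let $m\ge2$ and $[m]=\{1,\dots,m\}$.

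A *rule for* $v\le\nu$ assigns a value in $[m]$ to $v$ and to each predecessor of $v$. A *rule for* $\omega$ assigns values to the predecessors of $\omega$ only. There is one input variable for each rule.

Given an input, a rule *fires* if its variable is 1 and if, for each predecessor $u$ with its assigned value $q$, the pair $(u,q)$ is generated. A pair $(v,p)$ is *generated* if some firing rule for $v$ assigns $p$ to $v$. The function $\mathrm{GEN}_{G,m}$ is 1 if and only if some rule for $\omega$ fires. If $G$ has indegree at most 2 and depth $h$, this definition is an AND/OR circuit of size $O(\nu m^3)$ and depth at most $2h$.

In the *reversible pebble game* one starts with no pebbles. A move puts a pebble on a node $v\le\nu$ or removes one from it, and it is allowed only if all predecessors of $v$ carry pebbles.

**Theorem 3.1** *Let $R\ge1$, and assume that no play with at most $R-1$ pebbles on $G$ at any time covers all predecessors of $\omega$ simultaneously. Assume that*
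$$\beta:=\frac{R(m-1)}{e\,\nu}\ \ge\ 2 .$$
*Then every excitatory machine that computes $\mathrm{GEN}_{G,m}$ with margin $\gamma$, at any temperature, has $I(B)\ge\gamma\beta^R$.*

Rank bounds of the kind needed here are due to Pitassi and Robere [PR] and, for equality tests and reversible pebbling, to de Rezende et al. [dR+]. We write out the matrix in order to have explicit constants.

**Proof of Theorem 3.1:**

For $a\in[m]^\nu$, let $x^a$ be the input in which exactly the rules that agree with $a$ are 1. All pairs $(v,a_v)$ are generated, so the function is 1 on $x^a$.

For $b\in[m]^\nu$, let $y^b$ be the input in which exactly the following rules are 0:

- the rules for $v\le\nu$ that assign $b_v$ to $v$ and assign to each predecessor $u$ a value other than $b_u$;
- the rules for $\omega$ that assign to each predecessor $u$ a value other than $b_u$.

By induction no pair $(v,b_v)$ is generated. Hence the function is 0 on $y^b$.

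Let $\mathcal P$ be the family of pebble sets that can be reached with at most $R-1$ pebbles at any time. Label row $a$ by $x^a$ and column $b$ by $y^b$, and define the real matrices
$$D_P(a,b)=\prod_{v\le\nu,\ v\notin P}[a_v=b_v],\qquad A=\sum_{P\in\mathcal P}(-1)^{|P|}D_P .$$
Here $D_P$ is a tensor product of $m\times m$ matrices, with the all-ones matrix at the positions in $P$ and the identity elsewhere.

Split $\mathbf R^m$ into the constant vectors and the vectors with sum 0. This splits $(\mathbf R^m)^{\otimes\nu}$ into spaces $U_Q$, for $Q\subseteq\{1,\dots,\nu\}$, where $Q$ is the set of constant factors. We have $\dim U_Q=(m-1)^{\nu-|Q|}$. Every $D_P$ with $P\ne\emptyset$ vanishes on $U_\emptyset$, and $D_\emptyset$ is the identity. Thus
$$\operatorname{rank}A\ge(m-1)^\nu .$$

Let $i$ be a rule for $\omega$. At every entry of $A_i$ we have $a_u\ne b_u$ for all predecessors $u$ of $\omega$. Each $P\in\mathcal P$ misses one of these predecessors, so $A_i=0$.

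Let $i$ be a rule for $v\le\nu$. At every entry of $A_i$ we have $a_v=b_v$, and $a_u\ne b_u$ for all predecessors $u$ of $v$. So only sets $P$ that contain all these predecessors contribute. For such $P$, the terms of $P$ and $P\triangle\{v\}$ are opposite. Both sets are in $\mathcal P$ unless $|P|=R-1$ and $v\notin P$. In that case $D_P$ agrees with $D_{P\cup\{v\}}$ on the entries in question.

Hence $A_i$ is a submatrix of a signed sum of matrices $D_Q$ with $|Q|=R$. The image of such a sum lies in $\bigoplus_{|Q|\ge R}U_Q$. Using $\binom\nu j\le(e\nu/j)^j$ we get
$$\operatorname{rank}A_i\le\sum_{j\ge R}\binom\nu j(m-1)^{\nu-j}\le(m-1)^\nu\sum_{j\ge R}\beta^{-j}\le2\beta^{-R}(m-1)^\nu .$$
Corollary 2.4 now gives $I(B)\ge\gamma\beta^R$. $\square$

## 4 MACHINES WITH A SINGLE INHIBITORY CONNECTION

We show next that it is the absence of inhibition that forces these strengths. Throughout this section the temperature is 0.

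A *switching network* is a directed multigraph without loops, with a source $\sigma$ and a sink $\tau$. Each edge $e$ has a capacity $w_e>0$ and a label $x_i$ or $\bar x_i$. For an input $x$, let $\kappa(x)$ be the minimum capacity of a cut from $\sigma$ to $\tau$ when only the edges with true labels are present. The network *represents* $f$ if $\kappa(x)\ge1$ whenever $f(x)=1$, and $\kappa(x)=0$ whenever $f(x)=0$.

**Theorem 4.1** *Let $f:\{0,1\}^n\to\{0,1\}$ be represented by a switching network of total capacity $w$ that has $N$ nodes and edges altogether. Then $f$ is computed with margin 1 at temperature 0 by a machine with exactly one inhibitory connection, $O(n(n+N))$ units, and total strength $O(n^2(w+1))$. If the capacities are integers, so are the strengths and biases.*

Write $|x|$ for the number of ones in $x$. The excitatory part of the machine will have response $2|x|+2f(x)$, and the inhibitory connection will subtract $2|x|+1$. Negated inputs are replaced by the pseudo-complements of Berkowitz [B].

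**Proof of Theorem 4.1:**

We use the same letter for a unit and its state. For each $t\in\{0,\dots,n\}$ we build a module with its own hidden units:

- units $p_1,\dots,p_n$;
- a unit for each node of the network except $\sigma$, which is read as the constant 1;
- a unit $h_e$ for each edge $e$.

Put $(\ell_e,\ell'_e)=(x_i,p_i)$ if $e$ has label $x_i$, and $(\ell_e,\ell'_e)=(p_i,x_i)$ if $e$ has label $\bar x_i$. Let $w_i$ be the total capacity of the edges with one of these two labels. The module contributes
$$\begin{aligned}C_t={}&2\sum_{e=(u,v)}w_e\big[h_e(\ell_e+u+v-2)+(\ell'_e-1)u\big]\\&+2\sum_{i=1}^n w_i\,p_i\Big(2\sum_{j\ne i}x_j-2t+1\Big)\\&+\tau\big((2w+2)(|x|-t)-2+2o\big).\end{aligned}$$
With one more hidden unit $z$, the consensus is, up to an additive constant,
$$C=\sum_{t=0}^nC_t+z\big(2|x|+1-(2n+2)\,o\big).$$
The only product of two units with a negative coefficient is $z\cdot o$. Each module has total strength $O(n(w+1))$. It remains to compute the response.

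Fix $x$. Once $o$ is fixed as well, the modules and $z$ can be maximized separately. Maximizing over the $h_e$ turns the first line of $C_t$ into $2\sum_ew_eq_e$, where
$$q_e=\ell_e\,uv+(\ell'_e-1)u .$$
Changing one of $\ell_e,\ell'_e,u,v$ changes $q_e$ by at most 1. Hence changing $p_i$ changes the first line by at most $2w_i$. In the second line, the coefficient of $p_i$ is an odd multiple of $2w_i$. So for either value of $\tau$ we may assume that $p_i=1$ exactly when $\sum_{j\ne i}x_j\ge t$.

For $o=0$, let $\theta_t$ be the maximum of $C_t$ with $\tau=1$ minus its maximum with $\tau=0$. Changing $\tau$ changes $2\sum_ew_eq_e$ by at most $2w$. Therefore $\theta_t\ge0$ if $t<|x|$, and $\theta_t\le-4$ if $t>|x|$.

If $t=|x|$, then $p_i=1-x_i$ for all $i$, so $q_e=-\ell_e\,u(1-v)$. The maximum of the first line is then 0 for $\tau=1$, where all nodes can be switched on. For $\tau=0$ it is $-2\kappa(x)$. Thus $\theta_t=2\kappa(x)-2$. This is at least 0 if $f(x)=1$ and equals $-2$ if $f(x)=0$.

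Switching $o$ on raises the maximum of $C_t$ by $\max\{0,\theta_t+2\}-\max\{0,\theta_t\}$. This is 2 for exactly $|x|+f(x)$ modules and 0 for the others. The maximum of the term containing $z$ drops from $2|x|+1$ to 0. Altogether
$$\lambda_0(x)=2|x|+2f(x)-(2|x|+1)=2f(x)-1.\qquad\square$$

**Theorem 4.2** *Every $f:\{0,1\}^n\to\{0,1\}$ is computed with margin 1 at temperature 0 by a machine with exactly one inhibitory connection and total strength $O(n^3)$. The machine has real strengths and $O(n^22^{2^n})$ units.*

**Proof of Theorem 4.2:**

We use a variant of Potechin's amortized branching program [P]. Let $\mathcal G$ be the set of all Boolean functions on $\{0,1\}^n$. For $g\in\mathcal G$, let $g^{(i)}$ arise from $g$ by negating the $i$th argument.

The network has layers $0,\dots,2n$, each a copy of $\mathcal G$. The edges into layers $i$ and $n+i$ come from the preceding layer. They are $g\to g$ with label $\bar x_i$ and $g\to g^{(i)}$ with label $x_i$. For the edges into layer $n$ only, we also add $f$ modulo 2 to the function at the head. Every edge has capacity $2/|\mathcal G|$, so the total capacity is $8n$.

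For an input $x$, the edges with true labels form $|\mathcal G|$ disjoint paths. The path that starts at $g$ passes through $y\mapsto g(y\oplus x)\oplus f(y)$ in layer $n$. It ends at $y\mapsto g(y)\oplus f(y\oplus x)$, whose value at $y=0$ is $g(0)\oplus f(x)$.

Merge the nodes $g$ of layer 0 with $g(0)=0$ into $\sigma$. Merge the nodes $g$ of layer $2n$ with $g(0)=1$ into $\tau$. If $f(x)=1$, there are $|\mathcal G|/2$ edge-disjoint paths from $\sigma$ to $\tau$, so $\kappa(x)\ge1$. If $f(x)=0$, there is no such path. The network therefore represents $f$, and Theorem 4.1 applies. $\square$

**Remark:** Theorems 4.1 and 4.2 concern global maxima, and we make no claim about convergence speed. One should also not expect Theorem 4.2 to hold with integer strengths and biases, even for functions with small circuits. With one inhibitory connection the response can be found by a constant number of minimum cut computations. For polynomially bounded integer capacities these have circuits of polynomial size and polylogarithmic depth [KUW].

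## 5 APPLICATIONS

We apply Theorem 3.1 to three families of graphs. All lower bounds below hold at every temperature $c\ge0$, for any number of hidden units, and for arbitrary real strengths.

**Corollary 5.1 (to Theorem 3.1):** *For all sufficiently large $s$ and all $d$ with $2\le d\le s^{1/10}$, there is an AND/OR circuit of size at most $s$ and depth at most $d$ such that every excitatory machine that computes its function with margin $\gamma$ has*
$$I(B)\ge\gamma\,s^{d/16}.$$

**Proof:** Let $h=\lfloor d/2\rfloor$ and $m=\lfloor s^{1/4}\rfloor$. Let $G$ be the pyramid with rows of $h+1,h,\dots,1$ nodes and apex $\omega$. Placing a pebble on the apex needs $h+2$ pebbles, even if pebbles may be removed at any time [C]. So we can take $R=h+1\ge d/2$.

We have $\nu=h(h+3)/2\le hR$, and thus $\beta\ge(m-1)/(eh)\ge s^{1/8}$ for large $s$. The circuit for $\mathrm{GEN}_{G,m}$ has depth at most $2h$ and size $O(h^2m^3)=O(s^{0.95})$. $\square$

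By (1), the worst-case input strength at margin 1 is therefore $s^{\Theta(d)}$ in this range. In particular, if the depth bound grows with $s$, however slowly, then no excitatory simulation has polynomial strengths at margin 1.

**Corollary 5.2 (to Theorems 3.1, 4.2):** *For infinitely many $s$ there is an AND/OR circuit of size at most $s$ whose function requires input strength $\gamma\,2^{\Omega(s/\log^4s)}$ in every excitatory machine with margin $\gamma$. At temperature 0, a machine with one inhibitory connection, real strengths and doubly exponentially many units computes the same function with margin 1 and total strength $O(s^3)$.*

**Proof:** For infinitely many $k$ there are acyclic graphs of indegree at most 2 with $k$ nodes in which some node needs $\Omega(k/\log k)$ pebbles, even with unrestricted removal [PTC]. Call this node $\omega$ and delete its proper descendants. Then we can take $R=\Omega(k/\log k)$, and a suitable $m=O(\log k)$ gives $\beta\ge2$. Put $s=\Theta(k\log^3k)$ and apply Theorems 3.1 and 4.2. $\square$

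Finally, let $G$ be the path $1\to\dots\to\nu\to\omega$ with $\nu=2^R-1$. Then $\mathrm{GEN}_{G,m}$ is the function $\mathrm{REACH}_{R,m}$, which asks whether a start vertex is connected to a target vertex through $\nu$ layers of $m$ vertices each. Its $n\le2^Rm^2$ inputs are the possible edges between consecutive layers. Repeated halving gives an AND/OR circuit $T$ for it, with depth $2R$ and $L(T)=(2m)^R$.

**Corollary 5.3 (to Theorems 3.1, 4.1):** *Let $R\ge1$ and $m\ge2^{R+4}$.*

*(a) Every excitatory machine that computes $\mathrm{REACH}_{R,m}$ with margin 1 has $I(B)\ge(m/2^{R+2})^R$. At temperature 0, the machine of [GM] achieves $I(B(T))\le2(8m)^R$.*

*(b) A machine with one inhibitory connection computes $\mathrm{REACH}_{R,m}$ with margin 1 at temperature 0, using $O(n^2)$ units and integer strengths and biases of total strength $O(n^3)$.*

**Proof:** With $k$ pebbles, the reversible game on a path cannot reach node $2^k$ [LV]. So $R-1$ pebbles do not reach node $\nu\ge2^{R-1}$. Theorem 3.1 applies with $\beta\ge(m-1)/(e2^R)\ge m/2^{R+2}\ge4$. The upper bound in (a) is (1).

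For (b), give each possible edge capacity 1 and label it by its own variable. This switching network represents the function with $w=n$, and Theorem 4.1 applies. $\square$

**Remarks:**

1. For fixed $R$, the two bounds in (a) differ by a constant factor. For $R=o(\log m)$ both are $m^{(1\pm o(1))R}$. So on these circuits the construction of [GM] has essentially the least input strength among all excitatory machines, although it uses only one unit per node.

2. For $m=4^R$ and $R\ge4$, the lower bound in (a) is $2^{R(R-2)}=n^{\Omega(\log n)}$. By (b), one inhibitory connection thus gives a superpolynomial saving already for machines of polynomial size with integer strengths. We do not know whether the saving can be exponential for such machines.
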